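# A "PAC" Algorithm for Making Continuous Feature Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feature map in the sense of Laird and Gamble divides a graph into equiprobable regions indexed by a grid, but it may send neighboring inputs to opposite ends of that grid. We ask which distributions have a feature map that keeps neighbors together. For an $m$-dimensional grid of side $d$, balls of radius $r$ must have probability $O((r/d)^m)$. We show that this condition, strengthened by logarithmic factors, is sufficient on every graph, and that the map can be learned from $O(\epsilon^{-2}\log(2/\delta))$ examples. On lattices of fixed dimension $k>m$ the logarithms disappear: the critical probability of a single point is $\Theta(d^{-k})$. In the limit, every probability measure on a Euclidean space with Frostman exponent greater than $m$ is carried exactly to the uniform distribution on $[0,1]^m$ by a Lipschitz map.

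**Keywords.** Topological feature map, PAC-learning, Lipschitz map, prescribed Jacobian.

## 1. Introduction

### 1.1. The CDFI algorithm

Let $G$ be a graph on a large set $X$, with an unknown distribution $\mathbf p$ on its nodes. Laird and Gamble (1991), formalizing the maps of Kohonen (1982), ask for a function $\phi$ from $X$ onto the $h$ nodes of a graph $M$. Each region $\phi^{-1}(y)$ should have probability $1/h\pm\epsilon$, and each edge of $M$ should be the image of an edge of $G$.

Their CDF-Inversion (CDFI) algorithm cuts a vector space at the quantiles of one coordinate, and then cuts each slab at the quantiles of the next. Each stage relies on their *Mappability Condition*, that every point has probability less than $\epsilon/2$.

Nothing here makes neighboring inputs have neighboring images. Let $\mathbf p$ be uniform on the lower left and upper right quarters of a large square, and let $M$ be a $d\times d$ grid with $d$ even. At the center of the square, the quantile map jumps from row $d$ to row 1 in a single step. Can such tears be avoided, and what must be added to the Mappability Condition to avoid them?

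The closest earlier work comes from graph layout and geometric measure theory. Feige (2000) and Vempala (1998) use random embeddings to lay out graphs on paths and grids. In two or more dimensions that approach bounds the load of a grid node from above, but may leave nodes unused. Feige therefore asked whether every set of $d^2$ points of $\mathbb Z^2$ has a bijection onto the $d\times d$ grid with bounded Lipschitz constant. Dymond, Kaluža and Kopecká (2018) showed that the answer is no, in every dimension from two up. Dymond (2020) obtained upper bounds for random sets.

Keleti, Máthé and Zindulka (2014) proved that every compact metric space of Hausdorff dimension greater than $m$ has a Lipschitz map onto $[0,1]^m$. Gáspár (2026) settled Laczkovich's corresponding problem for sets of positive volume in $\mathbb R^m$. These results concern the image of a set, whereas a feature map must prescribe the image of a measure.

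### 1.2. Continuous feature maps: A definition

Let $G$ be finite and connected. Let $M$ be the grid on $[d]^m=\{1,\dots,d\}^m$, whose edges are the unit steps along the axes, with $d\ge2$ and $h=d^m$. Let $0<\epsilon<1/h$. We call $\phi:X\to[d]^m$ a *continuous feature map* if

- each region $R_y=\phi^{-1}(y)$ has probability $1/h\pm\epsilon$;
- each edge of $M$ is the image of an edge of $G$; and
- adjacent nodes of $G$ have images that differ by at most 1 in each coordinate.

The map is *strict* if those images also differ in at most one coordinate. The quotient graph of a strict map is exactly $M$.

Throughout, $m$ is fixed, $\|\cdot\|$ is the maximum norm, and logarithms have base 2. The letters $C,c$ denote positive constants that depend only on $m$ and may change from line to line. Numbered constants keep their values.

Let $\mathbf p^*(r)$ be the supremum of the probabilities of closed balls of radius $r$. The Mappability Condition says that $\mathbf p^*(0)<\epsilon/2$. Under a continuous feature map, a ball of radius $r\ge1$ meets at most $(3r)^m$ regions, each of probability below $2/h$. A necessary condition is therefore

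$$\mathbf p^*(r)\le (6r/d)^m\qquad(r\ge1).\tag{1}$$

We also need one parameter of the input space. A metric space *has $\kappa$-covers* if, for every $w>0$, it can be covered by closed sets of diameter at most $w$, colored with at most $\kappa$ colors, so that distinct sets of the same color are at distance at least $w/\kappa$. The spaces that have $\kappa$-covers for some $\kappa$ are those of finite Nagata dimension.

- Doubling spaces have $\kappa$-covers with $\kappa$ depending only on the doubling constant (Lang & Schlichenmaier, 2005). For graphs that exclude a fixed minor, $\kappa$ depends only on the minor (Ostrovskii & Rosenthal, 2015).
- Every graph has $\kappa$-covers with $\kappa=O(\log|X|)$. Indeed, any graph can be partitioned in polynomial time into clusters of diameter $O(\log|X|)$ with $O(\log|X|)$ colors, clusters of the same color being nonadjacent (Linial & Saks, 1993). Apply this to the graph that joins points at distance less than $w/\kappa$.
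- For subsets of $\mathbb R^k$ with the $\ell_1$ or Euclidean metric, $\kappa=2k^2$ will do. Put $t=w/k^2$, and give $x$ the color $i\in\{0,\dots,k\}$ if no $\lfloor x_a/t\rfloor$ is congruent to $i$ modulo $k+1$. Every point gets at least one color, and each color forms cubes of side $kt$ separated by gaps of width $t$.

### 1.3. Summary of the results

Our main result is an algorithm, called *Fold-and-Flatten*, that learns a continuous feature map under the Mappability Condition and a slightly stronger form of (1). Its sample size depends neither on $G$ nor on $\kappa$. The analysis has three consequences.

- On every graph, subject to mappability, the probabilities of balls determine the side of the largest attainable grid to within a polylogarithmic factor (Corollary 6).
- On lattices of fixed dimension $k>m$, the largest point probability that guarantees a continuous map is $\Theta(d^{-k})$, and the map can be made strict (Theorem 7). The analogue of Feige's question has a positive answer as soon as one dimension is dropped (Corollary 8).
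- In spaces of finite Nagata dimension, the Lipschitz surjection of Keleti, Máthé and Zindulka can be chosen to carry any given Frostman measure of exponent greater than $m$ to Lebesgue measure. A logarithmic excess over dimension $m$ suffices (Theorem 8).

Several tools are borrowed. Multiscale sums of bump functions go back to Assouad (1983), and random multiscale embeddings to Feige (2000) and Rao (1999), among others. That random maps smooth a measure is familiar from the theory of occupation densities (Geman & Horowitz, 1980). The flattening step is the dyadic construction of Rivière and Ye (1996), which Dymond (2020) also uses, followed by a matching argument like that of Corollary 8. Rounding on a forest follows Lenstra, Shmoys and Tardos (1990). The main new step is Lemma 1, which makes the image of the measure smooth enough to be flattened at constant cost.

## 2. The Fold-and-Flatten algorithm

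Define the increasing function

$$\psi(v)=\frac{v^m}{\log^{2m+4}(2/v)}\qquad(0<v\le1).$$

**Spread Condition at scale $L$:** *$\mathbf p^*(r)\le\psi(r/L)$ for all $1\le r\le L$.*

If the condition holds at one scale, it holds at every smaller scale.

The algorithm folds $X$ into the unit cube by a random Lipschitz map, deforms the cube to make the resulting distribution uniform, and rounds to the grid. In Sections 2.1 and 2.2, $X$ may be any separable metric space with $\kappa$-covers, and distributions are Borel probability measures.

Fix a resolution $n=2^J\ge2$. Bisect $[0,1]^m$ repeatedly, cycling through the axes, until the pieces are cubes of side $1/n$. We call all the pieces *boxes*, and the final ones *leaves*. A box produced by $i$ bisections has *level* $\lfloor i/m\rfloor$. A box $B$ of level $j$ has sides at most $2^{-j}$ and volume $|B|\ge2^{-m(j+1)}$.

Apply $t\mapsto\operatorname{dist}(t,2\mathbb Z)$ in each coordinate to fold $\mathbb R^m$ onto $[0,1]^m$. For $u\in\mathbb R^m$, let $\langle u\rangle$ be the leaf onto which the *cell* $(\lfloor nu\rfloor+[0,1]^m)/n$ is folded. The centers of $\langle u\rangle$ and $\langle u'\rangle$ are at most $\|u-u'\|+1/n$ apart.

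Given $F:X\to\mathbb R^m$, let $\mu$ be the distribution of a uniform point of $\langle F(x)\rangle$, where $x$ is drawn from $\mathbf p$. For a box $B$ with halves $B',B''$, put

$$\Delta_B=\frac{\mu(B')-\mu(B'')}{|B|}.$$

The *density* of $B$ is $\mu(B)/|B|$, and the densities of its halves differ from it by $\pm\Delta_B$. The *roughness* $V(F,\mathbf p)$ is the maximum, over leaves, of the sum of $|\Delta_B|$ over the boxes properly containing the leaf. Every box thus has density $1\pm V(F,\mathbf p)$.

### 2.1. Folding the space

Let $\theta=(2m+3)/(2m+2)$, and let $T_j$ be the least power of two that is at least $(j+1)^\theta$. Then

$$\sum_{j\ge0}\frac1{T_j}<\infty,\qquad (j+1)\,T_j^{2m+2}\le C(j+1)^{2m+4}.\tag{2}$$

The map $F$ is given in Figure 1. It uses a large power of two $C_1$ and a small rational constant $c_1$, chosen in that order below.

> ***Algorithm 1*** (Folding)
>
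> *Input:* $n$, $L$, and $\kappa$-covers of $X$.
>
> *Procedure:*
>
> 1. For $0\le j<J$, set $a_j:=C_1T_j2^{-j}$ and $w_j:=c_1\kappa^{-3}T_j^22^{-j}L$. Let $\mathcal Q_j$ be the cover for $w=w_j$.
> 2. For each $j$ and each $Q\in\mathcal Q_j$, independently, let $U_Q$ be the sum of two independent uniform points of $\frac1n\mathbb Z^m\cap[0,a_j)^m$.
> 3. Output
> $$F(x)=\sum_{j<J}\sum_{Q\in\mathcal Q_j}\max\Big(0,\;1-\frac{2\kappa\operatorname{dist}(x,Q)}{w_j}\Big)\,U_Q .$$

*Figure 1.* The folding algorithm.

**Lemma 1.** *There is a constant $C_2$ such that $F$ is always $(C_2\kappa^5/L)$-Lipschitz. If $L\ge C_2\kappa^5n$ and the Spread Condition holds at scale $L$, then $V(F,\mathbf p)\le1/8$ with probability at least $1/2$.*

*Proof.* At any point and level, at most one coefficient of each color is nonzero. Thus at most $2\kappa$ coefficients of level $j$ differ between two given points. Each is $(2\kappa/w_j)$-Lipschitz, and $\|U_Q\|\le2a_j$. The Lipschitz constant of $F$ is therefore at most

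$$\sum_j\frac{8\kappa^2a_j}{w_j}\le\frac{8C_1\kappa^5}{c_1L}\sum_{j\ge0}\frac1{T_j}\le\frac{C_2\kappa^5}{L},$$

where we take $C_2$ to be an integer with $C_2\ge1/c_1$.

*Probabilities of the covering sets.* The hypothesis on $L$ gives $w_j\ge1$. For small $c_1$ we also have $w_j\le L$ and $\log(2L/w_j)\ge(j+1)/2$ for all $j$. By the Spread Condition and (2), every $Q\in\mathcal Q_j$ and every box $B$ of level $j$ satisfy

$$\frac{\mathbf p(Q)}{|B|}\le\frac{Cc_1T_j^{2m}}{\kappa^3(j+1)^{2m+4}}\le\frac{Cc_1}{\kappa^3T_j^2(j+1)}=:\omega_j.\tag{3}$$

Here and in the rest of this proof, $C$ is independent of $C_1$ and $c_1$.

*A single point.* Fix a box $B$ of level $j<J$, and write $a=a_j$ and $\bar a=\min(a,1)$. Let $H(u)$ be $1/|B|$ if $\langle u\rangle\subseteq B'$, be $-1/|B|$ if $\langle u\rangle\subseteq B''$, and be 0 otherwise. Then $\Delta_B=\int H(F(x))\,d\mathbf p$. We claim that, for every $u$ and every $Q\in\mathcal Q_j$,

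$$\mathbb E\,|H(u+U_Q)|\le\frac{4^m}{\bar a^m},\qquad |\mathbb E\,H(u+U_Q)|\le\frac{4^m}{\bar a^m}\cdot\frac1{C_1T_j}.\tag{4}$$

The point $u+U_Q$ falls in any one cell with probability at most $(an)^{-m}$. This probability changes by at most $(an)^{-m-1}$ when the cell moves one step along an axis. The possible cells lie in at most $(2a+2)^m\le(4a/\bar a)^m$ unit lattice cubes. Each of these cubes contains one reflected copy of $B$, made of $|B|n^m$ cells. This proves the first bound.

For the second, pair the cells in the two halves of each copy by a translation of at most $2^{-j}n$ steps along one axis. This gains the factor $2^{-j}/a=1/(C_1T_j)$.

*A single color.* Before drawing the random vectors, assign each point measurably to one member of $\mathcal Q_j$ containing it. Let $X_Q$ be the set assigned to $Q$, and put

$$Y_Q=\int_{X_Q}H(F(x))\,d\mathbf p,\qquad\text{so that}\qquad\Delta_B=\sum_{Q\in\mathcal Q_j}Y_Q.$$

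Fix a color $i$, and condition on all the random vectors except those of level $j$ and color $i$. Write $\mathbb E_i$ for the conditional expectation. If $Q$ has color $i$ and $x\in X_Q$, then $F(x)=F_0(x)+U_Q$, where $F_0$ is fixed by the conditioning. Hence the $Y_Q$ of color $i$ are conditionally independent.

Call such a point $x$ *exposed* if $H(F_0(x)+v)\ne0$ for some possible value $v$ of $U_Q$. The total probability $\sigma_i$ of the exposed points is also fixed by the conditioning. Only exposed points contribute to $Y_Q$. So (3) and (4) give, with sums over color $i$,

$$|Y_Q|\le\omega_j,\qquad\sum\mathbb E_iY_Q^2\le\frac{4^m\sigma_i}{\bar a^m}\,\omega_j,\qquad\Big|\sum\mathbb E_iY_Q\Big|\le\frac{4^m\sigma_i}{\bar a^m}\cdot\frac1{C_1T_j}.\tag{5}$$

Say that the pair $(B,i)$ is *bad* if

$$\sigma_i\le2(9\bar a)^m\quad\text{and}\quad\Big|\sum(Y_Q-\mathbb E_iY_Q)\Big|>\frac1{\kappa C_1T_j}.$$

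When the first inequality holds, the conditional variance is at most $C\omega_j$. Bernstein's inequality, applied conditionally, shows that the pair is bad with probability at most

$$2\exp\Big(-\frac1{C\omega_j(\kappa C_1T_j)^2}\Big)\le2\exp\Big(-\frac{\kappa(j+1)}{CC_1^2c_1}\Big).$$

There are at most $\kappa2^{m(j+1)}$ pairs of level $j$. Once $C_1$ is fixed, we can therefore choose $c_1$ so that, with probability at least $1/2$, no pair is bad.

*Induction on the level.* Assume that no pair is bad. Suppose that all the dyadic cubes of side $2^{-j}$ have density at most 2, as is true for $j=0$. Let $B$ have level $j$.

If $x$ is exposed, in whichever color, the center of $\langle F(x)\rangle$ is within $2a+1/n\le3a$ of $B$. The dyadic cubes of side $2^{-j}\le a$ containing such leaves all lie in one cube of side $9a$. The exposed sets of different colors are disjoint, so

$$\sum_i\sigma_i\le\min\big(1,\,2(9a)^m\big)\le2(9\bar a)^m.$$

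Since no pair is bad, each color deviates from its conditional mean by at most $1/(\kappa C_1T_j)$. Adding these deviations to the means in (5) gives

$$|\Delta_B|\le\frac{1+2\cdot36^m}{C_1T_j}.$$

Choose $C_1$ so that $m$ times the sum of the right side over all $j\ge0$ is at most $1/8$. A leaf lies in $m$ boxes of each level below $J$. Thus the dyadic cubes of side $2^{-j-1}$ have density at most $9/8$, and the induction continues. At its end, $V(F,\mathbf p)\le1/8$. □

### 2.2. Flattening the density

The following form of a lemma of Rivière and Ye (1996) is proved in the appendix, with explicit formulas.

> Let $|t|\le1/3$, and give the halves of a box the densities $1+t$ and $1-t$. There is a $(1+C|t|)$-Lipschitz homeomorphism of the box that fixes its boundary pointwise and carries this density to the constant 1.

**Lemma 2.** *Let $\mathbf q$ be a distribution with $V(F,\mathbf q)\le1/4$, and let $\mu$ be the corresponding measure on $[0,1]^m$. There is a $C$-Lipschitz homeomorphism $\Psi$ of the cube that carries $\mu$ to the uniform distribution.*

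*Proof.* All densities are at least $3/4$. Hence $t_B=\Delta_B|B|/\mu(B)$ satisfies $|t_B|\le\frac43|\Delta_B|\le\frac13$.

Let $\mu_i$ be $\mu$ averaged over the boxes produced by $i$ bisections. On each such box $B$, apply the map above with $t=t_B$. These maps agree on common boundaries, and together they form a homeomorphism $\Psi_i$ carrying $\mu_{i+1}$ to $\mu_i$. Thus $\Psi=\Psi_0\circ\cdots\circ\Psi_{mJ-1}$ carries $\mu$ to the uniform distribution $\mu_0$.

When $\Psi_i$ is applied, the current image of a leaf still lies in the leaf's ancestor produced by $i$ bisections. On that leaf, $\Psi$ therefore has Lipschitz constant at most $\prod(1+C|t_B|)\le e^{C/3}$, the product being over its ancestors. Since $\Psi$ is continuous and the cube is convex, the same bound holds globally. □

**Corollary 3.** *Let $F$ come from Algorithm 1, let $\mathbf q$ and $\Psi$ be as in Lemma 2, and let $f(x)$ be the image under $\Psi$ of the center of $\langle F(x)\rangle$. Then*

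(i) *$\|f(x)-f(x')\|\le C\kappa^5\operatorname{dist}(x,x')/L+C/n$, and*

(ii) *a point $x$ drawn from $\mathbf q$ can be coupled with a uniform $u\in[0,1]^m$ so that $\|f(x)-u\|\le C/n$ always.*

*Proof.* Part (i) follows from the two Lipschitz bounds. For (ii), let $u$ be the image under $\Psi$ of a uniform point of $\langle F(x)\rangle$. □

### 2.3. Rounding to the grid

We return to graphs. To obtain strict maps on lattices we use auxiliary maps $\pi_1,\dots,\pi_m:X\to X$, each moving nodes a distance at most $\ell$.

On a general graph, take $\ell=1$ and let each $\pi_i$ be the identity. On the lattice $[N]^k$, take $\ell=km$, and let $\pi_i$ round every coordinate down to an integer congruent to $i$ modulo $m$, replacing values below 1 by 1. A step along a lattice edge then changes $\pi_i(x)$ for at most one $i$, and moves it a distance at most $m$.

Let $\eta=1/(8m\cdot30^m)$.

**Lemma 4.** *Let $\mathbf q$ be a distribution on $X$, and let $g:X\to(0,d]^m$. Suppose that*

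(a) *$\|g(x)-g(x')\|\le\eta$ whenever $\operatorname{dist}(x,x')\le\ell$, and*

(b) *a point $x$ drawn from $\mathbf q$ can be coupled with a uniform $u\in(0,d]^m$ so that $\|g(x)-u\|\le\eta$.*

*Then some $\phi$ has the second and third properties of a continuous feature map and satisfies $|\mathbf q(R_y)-1/h|<\max_x\mathbf q(x)$ for all $y$. On a lattice, $\phi$ is strict.*

*Proof.* Give $x$ the provisional label $\phi^0(x)$ whose $i$th coordinate is $\lceil g_i(\pi_i x)\rceil$. By (a), this labeling has the third property, and it is strict on a lattice.

*Gates.* Associate with $y\in[d]^m$ the unit cube $\{u:\lceil u\rceil=y\}$. For an edge $e=yy'$ of $M$, let $z_e$ be the center of the facet shared by the two cubes. The *gate* of $e$ is

$$Z_e=\{x:\|g(x)-z_e\|\le1/5\}.$$

Distinct points $z_e$ are at least $1/2$ apart, so distinct gates are disjoint and nonadjacent. Since $1/5+2\eta<1/2$, a node in or adjacent to $Z_e$ has provisional label $y$ or $y'$. We may therefore relabel the nodes of each gate by the two ends of its edge in any way, without losing continuity or strictness.

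*Fractional balance.* Put $\beta=10^{-m}/h$. Consider the cube of side $1/10$ whose center is obtained by moving $z_e$ a distance $1/10$ perpendicularly into the cube of $y$. If $u$ lies there, the coupled point $x$ lies in $Z_e$ and has provisional label $y$. So each gate initially gives mass at least $\beta$ to each of its ends.

In the coupling, $\phi^0(x)$ and $\lceil u\rceil$ differ by at most 1 in each coordinate. They are equal unless $u$ is within $2\eta$ of the boundary of its unit cube. Route mass from $\phi^0(x)$ to $\lceil u\rceil$ along a shortest path of $M$. This flow turns the distribution of $\phi^0$ into the uniform distribution.

An edge at $y$ is used only if $\|\lceil u\rceil-y\|\le1$, so it carries at most $3^m\cdot4m\eta/h=\beta/2$. Hence the mass of each gate can be divided between its ends, each receiving at least $\beta/2$, so that every label has total mass exactly $1/h$.

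*Thresholds.* By (b), every node has mass at most $(2\eta)^m/h<\beta/2$. Also by (b), some node $x_e$ in the support of $\mathbf q$ has $\|g(x_e)-z_e\|\le\eta$. Let $x'_e$ be any neighbor of $x_e$. Both of these *witnesses* lie in $Z_e$.

List $Z_e$ with $x_e$ first, $x'_e$ last, and the other nodes in any prescribed order. Give $y$ its share from the front of the list, and give the rest to $y'$. At most one node is split, and it is not a witness. In particular, the edge $x_ex'_e$ maps onto $e$.

*Split nodes.* Consider the edges of $M$ whose gates have a split node. While they contain a cycle, shift mass around it until one of its nodes is no longer split. The totals do not change, and we are left with a forest.

Root each tree and visit its vertices from the top down. A vertex $y$ inherits from its parent edge an error of magnitude less than $\alpha=\max_x\mathbf q(x)$. For each child edge in turn, give the split node wholly to $y$ if the current error at $y$ is negative, and wholly to the child otherwise. The errors at both ends remain less than $\alpha$ in magnitude. □

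### 2.4. The complete algorithm

Let $n$ be the least power of two with $n\ge C_3d$, and let $L=C_2\kappa^5\ell n$. For large $C_3$, Corollary 3 shows that $g=df$ satisfies (a) and (b), even with $\eta/2$ in place of $\eta$. Given a confidence parameter $0<\delta<1$, the algorithm is as follows.

1. Draw $\nu=\lceil C_4\epsilon^{-2}\log(2/\delta)\rceil$ examples, and let $\mathbf q$ be their empirical distribution.
2. Run Algorithm 1 independently $\lceil\log(3/\delta)\rceil$ times. Keep the first $F$ with $V(F,\mathbf q)\le1/4$. If there is none, report failure.
3. Compute $g=df$ from Corollary 3, and output the map $\phi$ of Lemma 4.

We must specify the order used in the gates. List the leaves so that each box is a run of consecutive leaves. The *type* of $x$ is

$$\big(\langle F(x)\rangle,\langle F(\pi_1x)\rangle,\dots,\langle F(\pi_mx)\rangle\big).$$

Order $X$ lexicographically by type, breaking ties by a fixed order of the nodes. For each $F$, this order is independent of the sample.

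**Theorem 5.** *Let $G$ have $\kappa$-covers. Suppose that the Mappability Condition holds, and that the Spread Condition holds at scale $2C_2C_3\kappa^5\ell d$. Then, with probability at least $1-\delta$, the algorithm outputs a continuous feature map onto $[d]^m$, using $O(\epsilon^{-2}\log(2/\delta))$ examples. On a lattice, with $\ell=km$, the map is strict.*

*Proof.* Let $\gamma=c\epsilon$, with $c$ small. For any fixed order on $X$, with probability at least $1-2e^{-\nu\gamma^2/2}$,

$$|\mathbf p(I)-\mathbf q(I)|\le\gamma\quad\text{for every interval }I.\tag{6}$$

This is the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). For large $C_4$, (6) holds for the orders of all the maps in step 2, except with probability $\delta/3$.

By Lemma 1, except with probability $\delta/3$, one of these maps has $V(F,\mathbf p)\le1/8$. The nodes sent to a given box form an interval. So under (6), replacing $\mathbf p$ by $\mathbf q$ changes $\Delta_B$ by at most $2\gamma/|B|$, and changes the roughness by at most $2\gamma n^m$. This is at most $1/8$, because $n^m\le Ch<C/\epsilon$. Thus step 2 fails with probability at most $2\delta/3$.

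It remains to show that the output is correct whenever step 2 succeeds and (6) holds. If $\phi(x)=y$, then $g(x)$ is within $7/10$ of the center of the cube of $y$. Hence $d\Psi$ maps the leaf $\langle F(x)\rangle$ into the concentric cube of side 2. The preimage of that cube has $\mu$-measure at most $2^m/h$, while each leaf has measure at least $\frac34n^{-m}$. So at most $C$ leaves occur as first components of types in $R_y$. The other components have centers within $2/n$ of the center of the first. Therefore $R_y$ meets at most $C$ types.

The type of a node determines its provisional label and its gate, if any. Apart from at most $4m$ witnesses, $R_y$ is thus a union of at most $C$ intervals. Single nodes are intervals too, so Lemma 4 and (6) give

$$|\mathbf p(R_y)-1/h|\le\max_x\mathbf q(x)+C\gamma\le\epsilon/2+(C+1)\gamma\le\epsilon.\qquad\square$$

## 3. Feature maps using the Fold-and-Flatten algorithm

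Consider first an arbitrary graph, and define

$$D=\inf_{r\ge1}\frac{r}{\mathbf p^*(r)^{1/m}}.$$

**Corollary 6.** *A continuous feature map onto $[d]^m$ can exist only if $d\le6D$. Under the Mappability Condition, one exists whenever $d\le cD/(\kappa^5\log^6(2D))$.*

*Proof.* The first claim is (1). For the second, $\mathbf p^*(r)\le(r/D)^m$ and $2m+4\le6m$, so the Spread Condition holds at scale $D/\log^6(2D)$. Apply Theorem 5. □

Since $1\le D\le|X|$ and we may take $\kappa=O(\log|X|)$, the two bounds differ by a polylogarithmic factor on every graph.

Some dependence on the graph is unavoidable. For the uniform distribution on a cubic expander, balls of radius $\frac12\log|X|$ have probability at most $3|X|^{-1/2}$. The Spread Condition therefore holds at that scale when $X$ is large. But a continuous map with $\epsilon=1/(2h)$ produces two sets of probability at least $1/6$ at distance at least $d/3-1$. Expansion then forces $d=O(1)$.

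Next consider the usual application, in which a vector space is mapped onto a grid of lower dimension.

**Theorem 7.** *Let $G=[N]^k$ with $k>m$. If the Mappability Condition holds and every node has probability at most $(Ck^{11}d)^{-k}$, then the algorithm finds a strict continuous feature map with probability at least $1-\delta$. Conversely, if $N\ge d$, some distribution with all probabilities at most $(2k/d)^k$ has no continuous feature map.*

*Proof.* Suppose that all probabilities are at most $s^{-k}$. A ball of radius $r\ge1$ has at most $(3r)^k$ nodes, so

$$\mathbf p^*(r)\le(3r/s)^{m+1}\qquad(1\le r\le s/3).$$

Since $v\log^{2m+4}(2/v)$ is bounded on $(0,1]$, the Spread Condition holds at scale $cs$. Apply Theorem 5 with $\kappa=2k^2$ and $\ell=km$.

For the converse, take the uniform distribution on a cube with $\lceil(d-1)/k\rceil\ge d/(2k)$ nodes on a side. Its support has diameter less than $d-1$, so a continuous image of it cannot meet two opposite faces of $M$. Some region then has probability zero. □

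For fixed $k$ and large $d$, this counterexample satisfies the Mappability Condition with $\epsilon=1/(2h)$. So that condition alone is not enough, and the additional bound needed on point probabilities is $\Theta(d^{-k})$. The order of this threshold is the same for a grid of dimension $k-1$ as for a path of length $d$.

**Corollary 8.** *Let $k>m$. Every set $S$ of $d^k$ points of $\mathbb Z^k$ has an exactly $d^{k-m}$-to-one map onto $[d]^m$ whose Lipschitz constant is bounded in terms of $k$ alone.*

*Proof.* As above, the uniform distribution on $S$ satisfies the Spread Condition at scale $L=cd$. Let $n\ge2$ be the largest power of two with $C_2\kappa^5n\le L$. If there is none, then $d$ is bounded and any assignment will do.

Otherwise Lemma 1 and Corollary 3 give a map $df$ with bounded Lipschitz constant on $S$. They also give a fractional assignment of each $x\in S$ to grid nodes within bounded distance of $df(x)$, in which every grid node receives $d^{k-m}$. By the integrality of network flows, there is an integral assignment with the same properties. Distinct points of $S$ are at least 1 apart, so this assignment also has bounded Lipschitz constant. □

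For $k=m\ge2$ the same statement is the one disproved by Dymond, Kaluža and Kopecká (2018, Theorem 1.2).

Finally, we let the resolution tend to infinity.

**Theorem 9.** *Let $X$ be a separable metric space with $\kappa$-covers, and let $\mathbf p$ be a Borel probability measure with $\mathbf p^*(r)\le\psi(r/L)$ for all $0<r\le L$. Then a $(C\kappa^5/L)$-Lipschitz map $f:X\to[0,1]^m$ carries $\mathbf p$ exactly to Lebesgue measure.*

*Proof.* For each $n=2^J$, rescale the metric so that $L$ becomes $C_2\kappa^5n$. Lemma 1 and Corollary 3 give a map $f_n$ that satisfies, in the original metric,

$$\|f_n(x)-f_n(x')\|\le C\kappa^5\operatorname{dist}(x,x')/L+C/n.$$

Some subsequence converges on a countable dense set. By this inequality it converges everywhere, to a map $f$ with the stated Lipschitz constant. By Corollary 3(ii), the distributions of the $f_n$ converge weakly to Lebesgue measure. Dominated convergence shows that this is the distribution of $f$. □

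The hypothesis holds for some $L$ whenever $\mathbf p$ has Frostman exponent $s>m$, that is, whenever $\mathbf p^*(r)=O(r^s)$. For example, any random vector with a bounded density on $\mathbb R^k$ has $k-1$ Lipschitz functions that are exactly independent and uniform.

The power $m$ in $\psi$ cannot be lowered, since the conclusion implies $\mathbf p^*(r)=O(r^m)$. Nor can the logarithm be omitted when $m\ge2$. Some positive continuous density on $[0,1]^m$ is carried to Lebesgue measure by no Lipschitz map (Dymond, Kaluža & Kopecká, 2018, Theorem 4.1 and Lemma 2.4).

## 4. About the implementation

We have not programmed the algorithm, but its running time is polynomial for fixed $m$.

There are $O(h)$ leaves, and $g$ is a table with one entry per leaf. Each entry is obtained by composing $O(\log h)$ explicit maps with bounded Lipschitz constants. An accuracy of $\eta/4$ preserves (a) and (b), so $O(\log h)$ bits of precision suffice. The shares in Lemma 4 are found by one flow computation on $M$. Given the covers, the total time is polynomial in $|X|$, $1/\epsilon$ and $\log(1/\delta)$.

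A lattice may be too large for us to store every vector $U_Q$. However, the values of $F$ on the sample involve at most $K=\kappa J\nu$ of them. We can generate the vectors $K$-wise independently, by evaluating a random polynomial of degree less than $K$, over a field of characteristic two, at the name of $(j,Q)$.

The test in step 2 sees only the values of $F$ on the sample, so it still fails with probability at most $2\delta/3$. The Lipschitz bound holds for every choice of the vectors, and (6) needs only that $F$ be independent of the sample. Theorem 5 therefore remains valid. Learning, storing and evaluating $\phi$ then take time and space polynomial in $k$, $\log N$, $1/\epsilon$ and $\log(1/\delta)$.

## 5. Conclusions

To make feature maps continuous, one must bound the probabilities of balls as well as those of points. The obvious necessary bound is nearly sufficient on every graph. For a lattice of fixed dimension mapped to a grid of lower dimension, the resulting threshold on point probabilities is sharp up to a constant factor.

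Laird and Gamble suspected that a whole space could be mapped in one stage with statistical guarantees. Fold-and-Flatten does this from a single sample, and its maps have no tears. CDFI keeps two advantages: it stores very little, and its regions are boxes. Our algorithm stores its sample and has large constants. Its regions may be disconnected, so they are not suited to vector quantization.

We do not know the least possible exponent of the logarithm in $\psi$, or the best dependence on $\kappa$. It also remains to determine which distributions have continuous feature maps with connected regions.

## Appendix: Equalizing the halves of a box

We construct a homeomorphism that differs from the identity by an $O(|t|)$-Lipschitz function. Our boxes have bounded aspect ratio, so this property survives rescaling of the axes. We may therefore take the box to be $[-2,2]\times[-1,1]^{m-1}$, whose halves are cubes.

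Let $s(x)$ be the $m$th power of the maximum-norm distance from $x$ to the center of its half. For a uniform point of either half, $s$ is uniform on $[0,1]$. On the boundary of the half, $s=1$.

*First step.* In the half of density $1+t$, move each point along its ray from the center, changing $s$ to the solution $s'\in[0,1]$ of

$$(1+t)s=(1+2t)s'-ts'^2.$$

The right side has derivative $1+2t(1-s')\ge1/3$, and $s=1$ gives $s'=1$. So this is a homeomorphism of the half that fixes its boundary and produces the density $1+2t(1-s(x))$.

The dilation factor along the ray is

$$\Big(\frac{1+t}{1+2t-ts'}\Big)^{1/m}.$$

This is a smooth function of $(s,t)\in[0,1]\times[-\frac13,\frac13]$, equal to 1 when $t=0$. Hence the displacement is $O(|t|)$-Lipschitz. Treat the other half in the same way, with $-t$ in place of $t$.

*Second step.* The density is now $1+\rho$, where $\rho(x)=\pm2t(1-s(x))$. The function $\rho$ is $O(|t|)$-Lipschitz, vanishes on the boundary of the box, and is odd in $x_1$. Replace $x_1$ by

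$$x_1+\int_{-2}^{x_1}\rho(v,x_2,\dots,x_m)\,dv.$$

Up to a shift, this is the cumulative distribution function along each line parallel to the first axis. It is a homeomorphism that fixes the boundary and carries $1+\rho$ to the constant 1, and its displacement is $O(|t|)$-Lipschitz. The composition of the two steps is the required map. □
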